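\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Stability of two-way streets with exhaustive traffic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a two-way street with a row of intersections, each under exhaustive control. The two directions share a green period, vehicles do not turn, and travel times and storage limits are ignored. An isolated intersection of this kind is stable if its critical volume-to-capacity ratio is below $1$. We show that for streets the best possible constant is $1/2$. With renewal arrivals and general headways, a street of any length is stable if no ratio exceeds $1/2$. For every larger bound we construct a long street, with lane-dependent saturation flow rates and arbitrarily light cross traffic, whose queues grow without limit. Both statements follow from a sharp condition on the loads of the two directions. We also give an unstable street of only two undersaturated intersections, in which all lanes have the same saturation flow rate.
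\end{abstract}

\section{Introduction}

A simple way to operate a traffic signal is to divide the lanes into groups of non-conflicting flows, and to keep each group green until all its queues have gone. Boon, Adan, Winands and Down \cite{boon} analyse this \emph{exhaustive} policy for an isolated intersection. Their Theorem 2.1 shows that it wastes no capacity. The intersection is stable as soon as the critical volume-to-capacity ratio, which is the sum over the groups of the largest flow ratio in the group, is less than $1$. The standard example of a group is formed by the two directions of a street, and then only the busier direction counts. A street, however, usually passes several intersections. Each of them sends platoons to its neighbours and receives platoons in return. It is natural to ask whether the quieter direction still travels for free in that situation and, if not, how much capacity can be lost.

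We briefly review the related literature. The queueing analysis of vehicle-actuated signals goes back to Darroch et al.\ \cite{darroch}. Newell and Osuna \cite{newellosuna} observe that, at an isolated intersection, waiting for the later of two opposite queues causes long delays near saturation. For manufacturing networks, Kumar and Seidman \cite{kumarseidman} show that clearing policies can be unstable although no machine is overloaded. Rybko and Stolyar \cite{rybkostolyar} give a stochastic example with priorities. In their two-flow examples the opposite flows \emph{compete} for each server, and each flow has a fast service followed by a slow one. L\"ammer and Helbing \cite{lammerhelbing} carry the example of \cite{kumarseidman} over to a pair of intersections with conflicting flows. Varaiya \cite{varaiya} gives further examples of unstable local signal control, together with a stabilising policy. Under fixed-cycle control, on the other hand, it suffices that every lane has enough capacity; see Muralidharan et al.\ \cite{fixedtime} for a deterministic model. We have found no earlier work that determines the capacity of exhaustive control on a street whose two directions are always served \emph{together}.

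Our aim is to find the best stability guarantee for such streets. Let $\alpha$ be the largest fraction of the time left over by the cross traffic that the eastbound flow needs at any intersection, and let $\beta$ be the same quantity for the westbound flow. All intersections pass the test of \cite{boon} precisely when $\max(\alpha,\beta)<1$. For a model without turning, travel times or storage limits we obtain three results. Firstly, every street with $\alpha+\beta<1$ is stable. Secondly, no pair of bounds on $\alpha$ and $\beta$ with sum greater than $1$ guarantees stability, even if all cross traffic is arbitrarily light. This is the main result. In the worst case the two directions behave as if they were in conflict, and the critical value of the volume-to-capacity ratio drops from $1$ to exactly $1/2$. The streets that show this are long, and their saturation flow rates differ greatly between lanes. Thirdly, the test of \cite{boon} already fails for a light street that crosses two busy roads, with the same saturation flow rate in all lanes.

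The proof of stability counts each opposing vehicle only once along the street. This idea comes from network calculus, where it is known as paying for multiplexing only once \cite{schmitt}; see \cite{tassiulas,bouillard} for related stability results on networks with cycles. The long unstable streets pass a growing backlog from one direction to the other, as in \cite{kumarseidman,rybkostolyar}. The new difficulty is that a platoon keeps the light green for the opposite direction as well, so that it cannot block that direction directly. We show that it can instead drive a wave of short red periods, which holds up the opposite direction for nearly the whole duration of the platoon.

Section \ref{model} describes the model and states the results, and Section \ref{stable} proves stability. Section \ref{transience} gives a criterion for transience and applies it to two intersections. The long streets are constructed in Section \ref{long}, and Section \ref{conclusions} lists some open problems.

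\section{Model description and notation}\label{model}

A \emph{street} consists of intersections $1,\dots,n$, numbered from west to east. Each intersection has an eastbound lane, a westbound lane and a cross lane. Eastbound vehicles visit $1,\dots,n$, westbound vehicles visit $n,\dots,1$, and cross vehicles visit a single intersection. Queues have unlimited room, and a vehicle that leaves an intersection reaches the next one at once. The $n+2$ streams arrive according to independent stationary renewal processes. The eastbound and westbound rates are $\lambda_E$ and $\lambda_W$. Every vehicle carries a departure headway for each lane on its route. Headways are independent of each other and of the arrivals, and their distribution depends only on the lane. Headways and interarrival times are strictly positive, with finite means.

Each intersection is controlled as in \cite{boon}. Its cycle consists of a \emph{main green} for the eastbound and westbound lanes, an all-red time, a green for the cross lane, and another all-red time. The all-red times are positive constants, and $R$ denotes their largest total over the cycle of any intersection. During a green a lane \emph{discharges} its vehicles in order of arrival, one per headway, until it is empty. From then until the end of that green, vehicles pass the lane \emph{freely}, without delay. This is the stay-empty assumption of \cite{boon}. A green ends when all its lanes are empty, and may have length zero. We call an intersection \emph{red} when its main green is off.

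The flow ratio of a lane is the arrival rate of its stream times its mean headway. At intersection $i$ we denote the eastbound, westbound and cross flow ratios by $a_i$, $b_i$ and $c_i$. They are positive, and we assume that $c_i<1$. The critical volume-to-capacity ratio, called $L\rho$ in \cite{boon}, is $X_i=\max(a_i,b_i)+c_i$. Define
\[
\alpha=\max_i\frac{a_i}{1-c_i},\qquad \beta=\max_i\frac{b_i}{1-c_i}.
\]
Then $X_i<1$ for all $i$ if and only if $\max(\alpha,\beta)<1$.

Let $Q(t)$ be the number of vehicles in all lanes at time $t$. The street is \emph{stable} if, when it starts empty, the family $\{Q(t):t\ge0\}$ is tight. It is \emph{Markovian} if arrivals are Poisson and headways are exponential. The queue lengths, signal phases and residual all-red times then form a Markov process. A Markovian street is \emph{transient} if $Q(t)\to\infty$ almost surely from every initial state.

\begin{theorem}\label{thmstable}
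Every street with $\alpha+\beta<1$ is stable. If, in addition, arrivals are Poisson and headways have finite variances, then $\sup_t\E[Q(t)]<\infty$ for the initially empty street.
\end{theorem}

\begin{theorem}\label{thmsharp}
Let $\alpha_0,\beta_0\in(0,1)$ satisfy $\alpha_0+\beta_0>1$, and let $c_*>0$. There is a Markovian street with $\alpha\le\alpha_0$, $\beta\le\beta_0$ and $c_i\le c_*$ for all $i$ that is transient, whatever its all-red times are.
\end{theorem}

\begin{corollary}
Every street with $\max_iX_i\le1/2$ is stable. For every $X>1/2$ there is a transient street with $\max_iX_i<X$.
\end{corollary}
\begin{proof}
If $X_i\le1/2$, then $\max(a_i,b_i)/(1-c_i)\le(1/2-c_i)/(1-c_i)<1/2$. The second statement follows from Theorem \ref{thmsharp}, since $X_i\le\max(\alpha,\beta)+c_i$.
\end{proof}

\begin{theorem}\label{thmtwo}
Consider the Markovian street with $n=2$, all mean headways equal to $1$, and
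\[
\lambda_E=\lambda_W=a,\qquad c_1=1-\tfrac{20}{17}a,\qquad c_2=1-\tfrac{21}{16}a .
\]
It has $\alpha=\beta=0.85$, so $X_1,X_2<1$. For all sufficiently small $a>0$ it is transient.
\end{theorem}

Most of our arguments concern a single sample path. The \emph{error} $e(s,t)$ of the path on $[s,t]$ is the largest absolute deviation from its nominal value of any of the following quantities:
\begin{itemize}
\item the number of arrivals of a stream in an interval $(s',t']\subset[s,t]$, with nominal value the arrival rate times $t'-s'$;
\item the total headway, for one lane, of $j$ consecutive vehicles of a stream that are each in the street at some moment of $[s,t]$, with nominal value $j$ times the mean headway.
\end{itemize}
Note that vehicles never overtake each other. Queue lengths are taken right-continuous.

\section{Stability}\label{stable}

The following lemma is used both here and in Section \ref{long}. Fix a stretch of consecutive intersections, and call one of the two directions \emph{forward}. Let $\phi\le1$ and $\psi\le1$ be such that, at every intersection $i$ of the stretch, the forward and opposite flow ratios are at most $\phi(1-c_i)$ and $\psi(1-c_i)$. By an \emph{amount} of eastbound or westbound traffic we mean a number of vehicles divided by $\lambda_E$ or $\lambda_W$. We write
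\begin{itemize}
\item $F(t)$ for the amount of forward traffic in the stretch at time $t$;
\item $I(s,t)$ for the amount of forward traffic that enters it during $(s,t]$;
\item $P(s,t)$ for the amount of opposite traffic that is in it at some moment of $[s,t]$;
\item $Z(t)$ for the cross queue, times its mean headway, at the last intersection in the forward direction.
\end{itemize}

\begin{lemma}\label{path}
Let $h\ge1+R$. Suppose that at time $t_*$ no intersection of the stretch has more than $h$ vehicles in its forward and cross lanes together. For every $t\ge t_*$ there is an $s\in[t_*,t]$ such that
\begin{align}
F(t)&\le I(s,t)+Kh,\label{path1}\\
\phi F(t)+Z(t)&\le\phi I(s,t)+\psi P(s,t)-(t-s)+K\Big(h+e(s,t)+\frac Rh\big(t-s+I(s,t)\big)\Big).\label{path2}
\end{align}
The constant $K$ depends only on $n$, $\lambda_E$, $\lambda_W$, and on upper bounds for the mean headways, the cross arrival rates and the numbers $1/(1-c_i)$.
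\end{lemma}
\begin{proof}
Number the stretch $1,\dots,k$ in the forward direction. Put $u_k=t$. For $i=k,\dots,1$, let $u_{i-1}$ be the supremum of the times in $[t_*,u_i]$ at which the forward and cross lanes of $i$ together hold at most $h$ vehicles. We take $s=u_0$ and write $e=e(s,t)$. At most $n+1$ vehicles join these two lanes at one instant, so they hold at most $h+n+1$ vehicles at time $u_{i-1}$. They hold more than $h$ throughout $J_i=(u_{i-1},u_i]$.

Let $\ell_i$ be the length of $J_i$, and let $f_i$ and $o_i$ be the amounts of forward and opposite traffic that leave $i$ during $J_i$. Let $D_0$ count the forward traffic entering the stretch and $D_i$ the forward traffic leaving $i$, with initial values such that $D_{i-1}-D_i$ is the amount at $i$. Then $f_i\le D_i(u_i)-D_{i-1}(u_{i-1})+Kh$. An opposite vehicle leaves $i+1$ no later than it leaves $i$, whereas $J_i$ precedes $J_{i+1}$, so it is counted in at most one $o_i$. Hence
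\begin{equation}\label{sums}
0\le\sum_if_i\le I(s,t)-F(t)+Kh,\qquad \sum_io_i\le P(s,t).
\end{equation}
This proves \eqref{path1}.

Outside its all-red times, intersection $i$ is discharging at least one lane. During $J_i$ its two main lanes discharge for a total time of at most $(1-c_i)(\phi f_i+\psi o_i)+K(1+e)$. Its cross lane discharges for at most $c_i\ell_i+K(h+e)$, and for $i=k$ we may subtract $Z(t)$ from this bound. A cycle removes all vehicles present at its start, so each complete cycle in $J_i$ removes more than $h$ forward and cross vehicles. The all-red time in $J_i$ is therefore at most $R\big(2+K(f_i+\ell_i+h+e)/h\big)$. Since $h\ge R$, we obtain
\[
(1-c_i)\ell_i+Z(t)\mathbf 1_{\{i=k\}}\le(1-c_i)(\phi f_i+\psi o_i)+K\Big(h+e+\frac Rh(f_i+\ell_i)\Big).
\]
Dividing by $1-c_i$, summing over $i$ and using \eqref{sums} gives \eqref{path2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmstable}]
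Fix $T>0$ and $\eta\in(0,1)$. In this proof $K$ depends on the street, but not on $T$ or $\eta$. For a stream with rate $\lambda$, let $N(s)$ be its number of arrivals in $(s,T]$. For a lane with mean headway $1/\mu$, let $S_j$ be the total headway of the last $j$ vehicles of its stream to enter the street by time $T$. Let $\Delta$ be the largest of the numbers
\[
\sup_{0\le s\le T}\big(|N(s)-\lambda(T-s)|-\eta(T-s)\big),\qquad \sup_j\big(|S_j-j/\mu|-\eta j\big),
\]
over all streams and lanes. Seen backwards from $T$, the arrivals again form stationary renewal processes and the headways are i.i.d.\ for each lane. By the strong law of large numbers, $\Delta$ is stochastically bounded by a finite random variable whose law does not depend on $T$. Under the additional assumptions this variable has a finite mean, because the supremum of a random walk with negative drift and finite variance has a finite mean \cite{kw}.

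The vehicles of a stream that are present during $[s,T]$ are among the last $Q(s)+N(s)$ to arrive. For $s\le t\le T$ it follows that
\[
e(s,t)\le K\big(\Delta+\eta(T-s+Q(s))\big).
\]
Put $d=(1-\alpha-\beta)/2$ and $\theta=1/(1+d)$. Let $F_E$ and $F_W$ be the amounts of eastbound and westbound traffic in the street, let $Z_k$ be the cross queue at $k$ times its mean headway, and define
\[
U=\max\{\alpha F_E,\ \beta F_W,\ \theta Z_1,\dots,\theta Z_n\}.
\]
Then $Q\le KU$. We apply Lemma \ref{path} to the stretch $1,\dots,k$ in the eastbound direction, with $\phi=\alpha$, $\psi=\beta$, $t_*=0$ and $h=(1+R)/\eta$. Here $I(s,t)\le t-s+Ke(s,t)$ and $P(s,t)\le F_W(s)+t-s+Ke(s,t)$. With $\mathcal E(s)=\eta^{-1}+\Delta+\eta(T-s+U(s))$, the lemma gives
\[
F(t)\le t-s+K\mathcal E(s),\qquad \alpha F(t)+Z_k(t)\le U(s)-2d(t-s)+K\mathcal E(s).
\]
The second inequality bounds $Z_k(t)$. For $k=n$, adding $d\alpha$ times the first gives $(1+d)\alpha F_E(t)\le U(s)-d(t-s)+K\mathcal E(s)$. The westbound direction is symmetric. So for every $t\le T$ there is an $s\le t$ with
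\[
U(t)\le\theta U(s)-\theta d(t-s)+K\mathcal E(s).
\]
Let $\theta'=(1+\theta)/2$, and fix $\eta$ so that $K\eta\le(1-\theta')\theta d$. The function $Y(t)=U(t)-\theta d(T-t)$ then satisfies $Y(t)\le\theta'Y(s)+K(\eta^{-1}+\Delta)$. It is bounded on $[0,T]$, and therefore
\[
U(T)\le\sup_{t\le T}Y(t)\le\frac{K(\eta^{-1}+\Delta)}{1-\theta'}.
\]
Both statements follow.
\end{proof}

\begin{remark}\label{separate}
The proof does not need the stay-empty assumption, and it also applies when the two directions have separate greens. In that case, if $a_i=a$ and $b_i=b$ for all $i$, the condition $\alpha+\beta<1$ is just the test $a+b+c_i<1$ for each isolated intersection. So with separate greens and equal saturation flow rates the local test remains valid. Theorem \ref{thmtwo} shows that with a shared green it does not.
\end{remark}

\section{Transience}\label{transience}

From now on the street is Markovian. A \emph{configuration} specifies all queue lengths and, at each non-empty intersection, a group that is green. The phases of the empty intersections are left arbitrary.

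\begin{lemma}\label{criterion}
Suppose that some configuration can be reached from the empty street with probability bounded away from zero, uniformly in the initial phases. Suppose also that from this configuration $Q(t)\to\infty$ with probability at least $1/2$. Then the street is transient.
\end{lemma}
\begin{proof}
A street with at most $q$ vehicles empties before the next arrival with a probability that is bounded below in terms of $q$. So whenever $Q(t)\le q$, the conditional probability of $\{Q\to\infty\}$ given the past is at least a positive number depending only on $q$. By L\'evy's zero--one law this conditional probability tends to $0$ almost surely on the complement of $\{Q\to\infty\}$. On that complement, however, $Q(t)\le q$ for some $q$ and arbitrarily large $t$. Hence the complement has probability zero.
\end{proof}

To verify the first hypothesis we only list a suitable finite sequence of arrivals. A lane can be kept green, and prevented from emptying, by giving its first vehicle a long headway. We say that the lane is then \emph{frozen}.

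For the second hypothesis we start with at most a fixed multiple of $x_0$ vehicles, where $x_0$ is large. Given $\zeta>0$, we call a path \emph{regular} if the following holds for all $t\ge0$.
\begin{itemize}
\item[(R1)] $e(0,t)\le\zeta(x_0+t)$.
\item[(R2)] Consider the headway completions in one lane, or the arrivals of one stream, and let $\mu$ be the corresponding exponential rate. Suppose that another lane discharges for a total time $\ell$ during a subinterval of $[0,t]$. Then at most $\mu\ell+\zeta(x_0+t)$ of these events occur in the subinterval while it is discharging.
\end{itemize}
For fixed $\zeta$, the probability of a regular path tends to $1$ as $x_0\to\infty$, uniformly in the initial phases. For (R1) this is the strong law of large numbers. Each of the finitely many counting processes in (R2) has intensity at most $\mu$ while the other lane discharges, and $0$ otherwise. By Doob's inequality its compensated version exceeds $\zeta2^{j-1}x_0$ in absolute value before time $2^{j+1}x_0$ with probability $\O(1/(\zeta^22^jx_0))$. It remains to sum over $j\ge0$.

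Condition (R2) controls free passage. A vehicle can pass a lane freely only while the opposite lane of that intersection is discharging, and only at an instant at which it enters the street or completes a headway upstream.

We repeatedly use the following consequence of (R1). If a main green at intersection $i$ lasts from $g$ to $g'$, then the next one starts at
\begin{equation}\label{next}
g+\frac{g'-g}{1-c_i},
\end{equation}
up to a constant multiple of $R$ and of the error.

\begin{proof}[Proof of Theorem \ref{thmtwo}]
Put $\kappa_1=17/20$ and $\kappa_2=16/21$, so that $a/(1-c_i)=\kappa_i$. At each intersection one main lane is fed from outside and the other by the neighbour. We call them the outer and the inner lane. Suppose that a main green at $i$ starts with amounts $q$ and $q'$ in these lanes, and that the neighbour stays red. Apart from random errors, the green lasts $a\max(q/(1-a),q')$, and the amount sent to the neighbour is $q$ plus the length of the green. Up to terms of order $a(q+q')$ we thus have the following rule: the green is instantaneous, it sends an amount $q$ to the neighbour, and by \eqref{next} it is followed by a red period of length $\kappa_i\max(q,q')$.

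We observe the street just after a main green at intersection 1, while both cross lanes are green. Let $\xi_i$ be the cross queue at $i$ divided by $1-c_i$, which is the remaining red time. Let $y$ be the eastbound amount at intersection 2, and let $w$ be $\xi_2$ plus the westbound amount there. For $\mathbf v=(\xi_1,y,\xi_2,w)$ close to
\[
\mathbf v^*=\Big(1,\ \frac34,\ \frac{563}{1176},\ \frac{1280}{2499}\Big)\approx(1,\ 0.75,\ 0.479,\ 0.512),
\]
the rule gives the next five main greens as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Intersection & Time & Time at $\mathbf v^*$ & Outer lane & Inner lane & Next red period\\
\hline
2 & $\xi_2$ & $0.479$ & $w$ & $y$ & $\kappa_2y$\\
1 & $\xi_1$ & $1$ & $\xi_1$ & $w$ & $\kappa_1\xi_1$\\
2 & $\xi_2+\kappa_2y$ & $1.050$ & $\kappa_2y$ & $\xi_1$ & $\kappa_2\xi_1$\\
2 & $\xi_2+\kappa_2(y+\xi_1)$ & $1.812$ & $\kappa_2\xi_1$ & $0$ & $\kappa_2^2\xi_1$\\
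1 & $(1+\kappa_1)\xi_1$ & $1.85$ & $\kappa_1\xi_1$ & $\kappa_2(y+\xi_1)$ & $\kappa_1\kappa_2(y+\xi_1)$\\
\hline
\end{tabular}
\end{center}
At $\mathbf v^*$ the following green of intersection 2 comes at time $2.393$. All these times are distinct, and in every row the larger queue is strictly larger. After the fifth green the state is $M\mathbf v$, where
\[
M\mathbf v=\big(\kappa_1\kappa_2(\xi_1+y),\ \ \kappa_1\xi_1,\ \ \xi_2+\kappa_2y+(\kappa_2+\kappa_2^2-1-\kappa_1)\xi_1,\ \ \kappa_2^2\xi_1\big).
\]
One checks that $M\mathbf v^*=\frac{17}{15}\mathbf v^*$, and that the other eigenvalues are $1$, $-\frac{17}{35}$ and $0$.

Write $\mathbf v=x\mathbf v^*+\mathbf r$, with $\mathbf r$ in the span of the other eigenvectors, and use the $\ell^1$ norm in the eigenbasis. Fix $\delta\in(0,1)$ so small that the strict inequalities behind the table hold whenever $\|\mathbf r\|\le\delta x$. Consider a regular path that is in such a state, with $x\ge x_0/2$, at a time $u\le20x$. If $a$, then $\zeta$, and then $1/x_0$ are small enough, its next five main greens are disjoint, occur in the order of the table, and end before $u+2x$. The new state differs from $M\mathbf v$ by at most $(Ca+C_a\zeta)x$, where $C$ is an absolute constant and $C_a$ depends on $a$. We may assume that this is at most $\delta x/30$. The new state then has
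\[
x'\ge1.1x,\qquad\|\mathbf r'\|\le\tfrac{31}{30}\delta x\le\delta x',
\]
and it is reached by time $22x\le20x'$. So the argument can be repeated forever. At every moment of a round one of the intersections is red for a further time of order $x$, and has a cross queue of order $x$. Hence $Q(t)\to\infty$ on every regular path that starts from $x_0\mathbf v^*$, rounded to whole vehicles.

To reach this configuration, freeze the cross lane of intersection 2 and fill its three lanes. Then freeze and fill the cross lane of intersection 1. Lemma \ref{criterion} completes the proof.
\end{proof}

\begin{remark}
The loss of capacity can be read from the table. Intersection 1 alternately receives one and two westbound platoons per cycle. Its green is determined by the eastbound queue in the first case and by the westbound queue in the second, so it uses more green time than either direction needs.
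\end{remark}

\section{Long streets}\label{long}

In this section we prove Theorem \ref{thmsharp}. Choose $b<\beta_0$ and $\tilde b<\alpha_0$ with $b+\tilde b>1$. The street consists of a western half $H$ and an eastern half $\tilde H$. We describe $H$. The half $\tilde H$ is its mirror image with $b$ and $\tilde b$ interchanged, and its parameters carry a tilde. Within a half, traffic is \emph{outbound} if it moves away from the centre of the street and \emph{inbound} otherwise. We renumber the intersections of $H$ as $0,1,\dots,m+1$ from the centre outwards, and call intersection $0$ the \emph{gate}.

The idea is as follows. A backlog $B$ at the gate produces an outbound platoon that lasts for a time $Bb/(1-b)$. While it passes, intersections $m,m-1,\dots,2$ turn red one after another, with overlapping red periods. This holds up the inbound traffic, which is then delivered to the other gate as a new backlog. A round trip can multiply the backlog by almost $b\tilde b/((1-b)(1-\tilde b))>1$. The red periods are timed by a small \emph{pilot} platoon that travels ahead of the main one. It causes intersection $m+1$ to send back a short inbound platoon, which sets the phases of the others. Intersection 1 cuts off the pilot for the next round.

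\subsection{The parameters}

We take $\lambda_E=\lambda_W=1$, so that the inbound and outbound flow ratios $a_k$ and $b_k$ are also the mean headways. The cross lane at $k$ has mean headway $1$ and arrival rate $c_k$. Six small numbers are chosen in the order
\[
\eps,\quad p,\quad\eta,\quad\delta,\quad\zeta,\quad1/x_0,
\]
each sufficiently small in terms of the preceding ones. They are common to both halves, and the first three determine the street. Only $x_0$ depends on the all-red times. Constants $C$ depend only on $b$ and $\tilde b$, and constants $K$ may also depend on $\eps$. The constants in $\O(\cdot)$ may in addition depend on $p$ and $\eta$.

Put $c=\eps^3$ and $\theta_j=b(1-c)^{-j}$, and let $m$ be the least integer with $(1-c/2)^{m-2}\le c$. Define
\[
\Lambda=\sqrt{\frac b{1-b}},\qquad\gamma=\frac{\Lambda\tilde\Lambda}{1+\eps}>1,\qquad B=\frac{\tilde\Lambda}\gamma=\frac{1+\eps}\Lambda .
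\]
The first flow ratios are
\begin{gather*}
a_k=\eta(1-k\eta)\quad(0\le k\le m+1),\qquad b_0=b,\qquad b_{m+1}=\theta_2,\\
c_1=\gamma p\,\tilde\theta_{3/2}/\Lambda,\qquad c_k=c+2k\eta\quad(2\le k\le m+1).
\end{gather*}
Next we define the intended switching times. Let
\[
\tau=\frac{\theta_2p}{1-c_{m+1}},\qquad\sigma=\frac{c_{m+1}\tau}{1-a_{m+1}},\qquad t_k=\tau+\frac{a_k\sigma}{1-c_k}\quad(1\le k\le m+1),
\]
and let $t_0$ be the midpoint of $\tau+a_1\sigma$ and $t_1$. For $1\le k\le m$, the times $s_k$ and $r_k$ are determined by
\[
r_k=t_k+\frac{s_k-t_k}{1-c_k},\qquad s_1=\Lambda+a_2\gamma p,\qquad r_2=\Lambda,\qquad s_k=(1-c/2)^{k-2}s_2\quad(k\ge3).
\]
The remaining flow ratios are
\begin{equation}\label{bk}
c_0=1-\frac{bp}{t_0},\qquad b_k=b_{k-1}\frac{s_k-t_k}{s_k-t_{k-1}}\quad(1\le k\le m).
\end{equation}

The numbers $a_k$ decrease with $k$, whereas $a_k/(1-c_k)$ increases for $k\ge1$. As $\eta\to0$ we have $t_k\to\theta_3p$ and $c_0\to1-(1-c)^3$. If subsequently $p\to0$, then $r_k/s_k\to1/(1-c)$ for $k\ge2$, and $(r_1-\Lambda)/(\gamma p)\to\tilde\theta_{3/2}$. Therefore
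\begin{gather}
\tau+a_1\sigma<t_0<t_1<\dots<t_{m+1}\le Cp,\qquad b=b_0>b_1>\dots>b_m\ge b-K\eta,\label{ord1}\\
2t_{m+1}<s_m<\dots<s_1,\qquad c\Lambda/2\le s_m\le c\Lambda,\qquad s_{k-1}<r_k<r_{k-1}\quad(3\le k\le m),\label{ord2}\\
\tilde\theta_1\gamma p<r_1-\Lambda<\tilde\theta_2\gamma p.\label{ord3}
\end{gather}
The strict inequalities in \eqref{ord2} and \eqref{ord3} hold with margins that do not vanish as $\eta\to0$. Moreover $c_k\le3c$, $b_k\le\theta_2$ and $a_k\le\eta$ for all $k$. So the street satisfies the bounds in Theorem \ref{thmsharp}.

\subsection{Launches}

Given a time $u$ and a size $x$, we measure time from $u$, and we express times and numbers of vehicles in units of $x$. Let $A(t)$ be the number of vehicles that pass from $\tilde H$ to $H$ during $[0,t]$. In the initial configuration we also count the vehicles placed at the gate of $H$ as having passed at time $0$. We call $u$ a \emph{launch into $H$ of size $x$} if the path has the following properties.
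\begin{itemize}
\item[(L1)] At time $0$, $H$ contains at most $\delta$ vehicles besides those counted in $A(0)$.
\item[(L2)] $A(t)\ge\min(p,t/\eta)-\delta$ for all $t\ge0$. Moreover, $A(\theta_1p)\le p$ and $A(\theta_2p)\ge B/2$.
\item[(L3)] At time $0$, the number of inbound vehicles in $\tilde H$ is within $\eps^2$ of $B$.
\item[(L4)] At some time $w\in[-2B,0]$, $\tilde H$ contains at most $2B$ inbound vehicles and at most $2p$ others. For all $s\in[w,0]$, at most $|s|/\tilde b+\sqrt\eps$ vehicles pass from $H$ to $\tilde H$ during $(s,0]$.
\end{itemize}
Thus (L2) describes a pilot of size $p$, a pause, and a large backlog. Launches into $\tilde H$ are defined symmetrically.

Put $D=4\max(\Lambda,\tilde\Lambda)/(\gamma-1)$. In this subsection the path is regular, $x\ge x_0$ and $u\le Dx$. We only look at bounded scaled times, so the errors in (R1) and (R2) are $\O(\zeta)$. When Lemma \ref{path} is applied in the outbound direction, with a scaled threshold $h\ge\zeta$, inequality \eqref{path2} becomes
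\begin{equation}\label{scaled}
\phi F(t)+Z(t)\le\phi I(s,t)-(t-s)+2\eta P(s,t)+Kh+\O(\zeta).
\end{equation}
The next lemma ensures that errors do not accumulate from one launch to the next.

\begin{lemma}\label{drain}
Consider a stretch within one half. Suppose that during $[t',t'']$ no outbound vehicle enters it, and that the number of inbound vehicles entering in any subinterval is at most its length plus $\O(\zeta)$. Let $W$ be the number of outbound and cross vehicles, plus $\eta$ times the number of inbound vehicles, in the stretch at time $t'$. Then the stretch contains $\O(\zeta)$ vehicles throughout $[t'+KW+\O(\zeta),t'']$.
\end{lemma}
\begin{proof}
See Appendix \ref{appdrain}.
\end{proof}

\begin{proposition}\label{step}
If $u$ is a launch into $H$ of size $x$, then there is a launch into $\tilde H$ of size $(\gamma+\O(\delta))x$ at time $u+(\Lambda+\O(\delta))x$. Between the two launches the street contains at least $\eps x/(2\Lambda)$ vehicles.
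\end{proposition}
\begin{proof}
Switching times and numbers of vehicles are given up to $\O(\delta)$, unless an error $\O(\zeta)$ is specified. Statements that no vehicle passes are exact, and refer to the actual switching times.

By (L1), at most $t+\O(\delta)$ inbound vehicles visit $H$ during $[0,t]$. Hence
\begin{equation}\label{inbound}
\text{each inbound lane of $H$ discharges for a time at most $\eta t+\O(\delta)$ during $[0,t]$.}
\end{equation}
In particular, in a main green that starts at time $g\ge0$, the inbound lane is empty by time $2g+\O(\delta)$.

\medskip\noindent\emph{Step 1: the pilot passes the gate.}
The $m+2$ lanes upstream of the outbound lane of the gate have mean headways at least $\eta/2$. By (R2) and \eqref{inbound}, at most $(2m+5)t+\O(\delta)$ vehicles pass this lane freely during $[0,t]$. At most $t/b+\O(\delta)$ are discharged. Since $1/\eta>2m+5+1/b$, (L2) shows that the lane is non-empty from a time $\O(\delta)$ until $\eta p$. The cross queue is initially $\O(\delta)$, so at a time $\O(\delta)$ a main green is in progress in which this lane is discharging. Only $\O(\delta)$ vehicles have passed it freely. The gate discharges the pilot at rate $1/b$ and turns red at $bp<\theta_1p$. By \eqref{next} and \eqref{bk} it stays red until $t_0$.

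\medskip\noindent\emph{Step 2: the pilot reaches intersection $m+1$.}
Apply \eqref{scaled} to the stretches $1,\dots,k$ with $k\le m$, taking $t_*=0$, $h=\delta$ and $\phi=b/(1-c_m)$. Before $t_0$ the cumulative input is $\min(p,t/b)$, and for $s\le t$ we have
\[
\min(p,s/b)+(t-s)/\phi\ge\min(p,t/\phi).
\]
This has two consequences. Firstly, at least $\min(p,t/\phi)-K\eta t-\O(\delta)$ outbound vehicles have reached $m+1$ by time $t$. Secondly, at time $\phi p$ intersections $1,\dots,m$ hold at most $K\eta$ outbound and cross vehicles.

A vehicle that passes the outbound lane of $m+1$ freely has either passed the gate freely, or has just completed a headway at one of $0,\dots,m$. By (R2) and \eqref{inbound}, the total output of that lane during $[0,t]$ is therefore at most $t/\theta_2+K\eta t+\O(\delta)$. The difference $\theta_2-\phi$ is positive and does not vanish as $\eta\to0$. So the lane is non-empty from a time $\O(\delta)$ until $(\phi+\theta_2)p/2$. As in Step 1, a single main green covers this period, and from a time $\O(\delta)$ on the inbound arrivals pass freely.

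Lemma \ref{drain} now applies to the stretch $1,\dots,m$, from time $\phi p$ until the next main green at the gate or at $m+1$. The stretch holds $\O(\zeta)$ vehicles from time $\phi p+K\eta$ on. Thus the whole pilot reaches $m+1$ before its outbound lane empties. Intersection $m+1$ turns red at $\theta_2p$ and, by \eqref{next}, green again at $\tau$. At that time intersections $1,\dots,m$ hold $\O(\delta)$ vehicles.

\medskip\noindent\emph{Step 3: the phases are set.}
At time $\tau$ the inbound queue at $m+1$ is $\tau-\theta_2p=c_{m+1}\tau$. This intersection discharges $\sigma$ inbound vehicles at rate $1/a_{m+1}$, and is then red until $t_{m+1}$. Between $\tau$ and $t_0$ only $\O(\delta)$ outbound vehicles visit $1,\dots,m+1$, so by (R2) only $\O(\delta)$ inbound vehicles pass these intersections freely.

Consider $k=m,\dots,1$ in turn. Intersection $k$ receives $\sigma$ inbound vehicles at rate $1/a_{k+1}>1/a_k$ from time $\tau$ on, and no more before $t_0$. Its inbound lane is therefore non-empty, and its main green is on, from $\tau$ until $\tau+a_k\sigma<t_0$. By \eqref{next} it is then red until $t_k$.

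\medskip\noindent\emph{Step 4: the wave of red periods.}
The gate turns green at $t_0>\theta_2p$. Let $v$ be the time at which its outbound lane next becomes empty. By (L2), $v\ge bB/3$. The description in this step is valid up to time $v$.

Consider $k=1,\dots,m$ in turn. The outbound lane of $k$ receives vehicles at rate $1/b_{k-1}$ from time $t_{k-1}$, when $k$ is still red, until after $s_k$. It discharges at rate $1/b_k$ from time $t_k$. Its queue is then
\[
\frac{t-t_{k-1}}{b_{k-1}}-\frac{t-t_k}{b_k}.
\]
This is positive at $t_k$ and strictly decreasing, and by \eqref{bk} it vanishes at $s_k$. The inbound lane has been empty since $2t_k<s_m$. Hence $k$ is green from $t_k$ to $s_k$, and red from $s_k$ to $r_k$. Let $T$ be the actual end of this red period for $k=2$. Then $\min(v,T)\le\Lambda+\O(\delta)$, and $T=\Lambda+\O(\delta)$ if $T<v$.

When $m$ turns red, the inbound lanes of $0,\dots,m$ are empty. From then on no inbound vehicle passes $m$ before $r_m$. If none passes $k\ge3$ before $r_k$, then none passes $k-1$ before $r_{k-1}$, because $s_{k-1}<r_k$. We conclude that
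\begin{equation}\label{block}
\begin{gathered}
\text{during $(0,\min(v,T)]$ at most $2c\Lambda$ vehicles pass from $H$ to $\tilde H$,}\\
\text{and none does so after time $2c\Lambda$.}
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 5: the other half empties, and the platoon lasts.}
Note that $bB/4<\min(v,T)$, since $bB=(1+\eps)(1-b)\Lambda$. Apply \eqref{scaled} to the stretches $0,\dots,k$ of $\tilde H$, with $t_*=w$, $h=2p$, $t=bB/8$ and $\phi=\tilde\theta_2/(1-3c)$. If $s\le2c\Lambda$, then (L4) and \eqref{block} give
\[
\phi I(s,t)-(t-s)\le\phi\big(\max(-s,0)/\tilde b+\sqrt\eps+2c\Lambda\big)+s-t\le C\sqrt\eps-bB/8<0 .
\]
If $s>2c\Lambda$, then $I(s,t)=0$. In both cases $P(s,t)\le C$. So at time $bB/8$ the half $\tilde H$ holds at most $Kp$ outbound and cross vehicles, and at most $C$ inbound vehicles. By \eqref{block} and Lemma \ref{drain},
\begin{equation}\label{clean}
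\tilde H\text{ contains $\O(\zeta)$ vehicles throughout }[bB/4,\min(v,T)].
\end{equation}

On this interval $A(t)$ is within $2\eps^2$ of $B+t$, by (L3). For every $t\le v$, the outbound output of the gate of $H$ during $[0,t]$ is within $Cp\le\eps^2$ of $t/b$. Since $1/b-1=\Lambda^{-2}$, the outbound queue at the gate is within $4\eps^2$ of
\[
\frac{1+\eps}\Lambda-\frac t{\Lambda^2},\qquad bB/4\le t\le\min(v,T).
\]
This queue exceeds $\eps/(2\Lambda)$, and therefore $v>T$. At time $T$ the queue lies between $\eps/(2\Lambda)$ and $2\eps/\Lambda$. Consequently $v\ge T+b\eps/(3\Lambda)$, which is later than all times considered in Step 6. It also follows that
\begin{equation}\label{input}
A(T)-A(s)\le(T-s)/b+C\eps,\qquad0\le s\le T.
\end{equation}
Before time $bB/4$, at least $B/2$ of the vehicles in (L3) have not yet passed the gate. Together with the bound on the queue, this proves the last statement of the proposition.

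\medskip\noindent\emph{Step 6: the next launch.}
We show that $T$ is a launch into $\tilde H$, starting with the pilot. Intersection $m+1$ turns green at $t_{m+1}$, and receives outbound vehicles at rate $1/b_m>1/\theta_2$ during $[t_m,s_m]$. It stays green at least until $t_{m+1}+(s_m-t_m)\theta_2/b_m>r_m$. So $r_m-s_m\ge c^2\Lambda/4>2\gamma p$ inbound vehicles join the queue at $m$ during its red period. By \eqref{inbound} and \eqref{ord2}, each $k\ge3$ passes them on within a time $K\eta$ after $r_k$, and before $r_{k-1}$. They are thus waiting at intersection 2 at time $T$.

From time $T$, intersection 2 discharges them at rate $1/a_2\ge1/\eta$, with error $\O(\zeta)$. They pass intersections 1 and 0 freely until intersection 1 turns red at $s_1=\Lambda+a_2\gamma p$. In this way $\gamma p+\O(\delta)$ vehicles enter $\tilde H$. We define $x'$ so that their unscaled number is exactly $px'$. Then $x'=(\gamma+\O(\delta))x$. No other vehicle follows before $r_1$. As $\zeta$ is chosen after $\delta$, and by \eqref{ord3}, the first two requirements of (L2) hold for size $x'$.

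For the third requirement, apply \eqref{scaled} to the stretches $3,\dots,k$ with $k\le m$, taking $t_*=\tau$, $t=T$, $h=\O(\delta)$ and $\phi=b_2/(1-c_m)$. Their input consists of a platoon of rate $1/b_2$ during $[t_2,s_2]$. For every $s$ we therefore have
\[
\phi I(s,T)-(T-s)\le(s_2-t_2)\Big(\frac1{1-c_m}-\frac1{1-c_2}\Big)+\O(\delta)\le K\eta.
\]
So the cross queues at $3,\dots,m$ are at most $K\eta$ at time $T$. An inbound vehicle that is queued at one of these intersections at time $T+y$ waits at most $y+K\eta$ for a main green. By \eqref{inbound} it leaves by time $T+2y+K\eta$. Applying this at most $m$ times, we find that all inbound vehicles that passed $m+1$ before $T$ have reached intersection 2 by $T+K\eta$. That intersection is kept green by its outbound queue for a time at least $(r_2-s_2)/2$, so they also pass it by $T+K\eta<r_1$. By time $r_1+K\eta$ they have passed intersection 1 and the gate.

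It remains to count these vehicles. The inbound queue at $m+1$ at time $T$ has arrived during at most one red period and one period of inbound discharge. These last at most $c_{m+1}\Lambda$ and $\eta\Lambda$, so this queue is at most $2c\Lambda$. In view of \eqref{block}, at least $(1-5c)\Lambda$ vehicles enter $\tilde H$ during $[T,r_1+K\eta]$. Since $\Lambda=\gamma\tilde B$, \eqref{ord3} gives the third requirement of (L2).

Property (L1) follows from \eqref{clean}. By \eqref{block}, the number of inbound vehicles in $H$ at time $T$ is within $Cc=C\eps^3$ of $\gamma\tilde B$, which gives (L3). For (L4) we take $w$ to be the time of the present launch, when $H$ contains at most $p+\delta$ vehicles, and use \eqref{input}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsharp}]
Let $px_0$ be an integer, and consider the following configuration, rounded to whole vehicles. The gate of $H$ has its main green on and holds $px_0$ outbound vehicles. The gate of $\tilde H$ has its cross green on, and holds $(1-\tilde c_0)\theta_{3/2}px_0$ cross vehicles and $Bx_0$ inbound vehicles. All other lanes are empty. The configuration is reached from the empty street by filling these three lanes in the order given, and freezing the first two.

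On a regular path the gate of $\tilde H$ stays red until the scaled time $\theta_{3/2}p+\O(\zeta)$. It then discharges its inbound queue within a time $C\eta$. Hence time $0$ is a launch into $H$ of size $x_0$, with $w=0$. Proposition \ref{step} and its mirror image produce launches at times $u_j$, of sizes $x_j$, with
\[
x_{j+1}\ge\tfrac12(1+\gamma)x_j,\qquad \tfrac12\min(\Lambda,\tilde\Lambda)x_j\le u_{j+1}-u_j\le2\max(\Lambda,\tilde\Lambda)x_j.
\]
These inequalities preserve the condition $u_j\le Dx_j$, so the sequence never ends and $u_j\to\infty$. By the last statement of the proposition, $Q(t)\to\infty$ on every regular path. Lemma \ref{criterion} completes the proof.
\end{proof}

\section{Conclusions and topics for future research}\label{conclusions}

At an isolated intersection with exhaustive control, only the busier direction of a street matters for stability. On a street with several intersections both directions count. The condition $\max(\alpha,\beta)<1$ has to be replaced by $\alpha+\beta<1$, and the constant $1$ in this condition cannot be increased. This is a statement about the worst case: the condition is not necessary for an individual street, as the case $n=1$ shows. Several questions remain open.
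\begin{itemize}
\item For streets on which all lanes have the same saturation flow rate, Theorems \ref{thmstable} and \ref{thmtwo} place the best bound on $\max(\alpha,\beta)$ between $0.5$ and $0.85$. We do not know its value.
\item The proof of Theorem \ref{thmsharp} uses the stay-empty assumption. It would be interesting to extend it to lanes that can refill during a green, and to positive travel times.
\item In both unstable examples the green periods grow without bound. Maximum green times exclude this, and one may ask how they should be chosen to recover the lost capacity while keeping delays small.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{drain}}\label{appdrain}

Take $t'=0$. All mean headways are at most $1$, the inbound ones are at most $\eta$, and $\eta+c_k\le1/2$. Hence each intersection of the stretch discharges for a total time of at most $W+t/2+\O(\zeta)$ during $[0,t]$. While an intersection holds more than $\zeta$ vehicles, each of its cycles removes more than $\zeta$ vehicles. Such a period contains $\O(1/\zeta)$ cycles, so its scaled all-red time is $\O(R/(\zeta x))$, which is $\O(\zeta)$ for large $x_0$. It follows that, for every $y\ge0$, the intersection holds at most $\zeta$ vehicles at some moment of
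\begin{equation}\label{window}
[\,y,\ 2(y+W)+\O(\zeta)\,],
\end{equation}
provided that this interval ends before $t''$.

Use \eqref{window} for the intersections one after another in the outbound direction, each time starting from the moment just found. No outbound vehicle enters the stretch, so after the $j$-th of these moments the first $j$ intersections hold at most $j\zeta$ outbound vehicles. After the last one, $\O(\zeta)$ outbound vehicles remain in the stretch.

Next use \eqref{window} for the intersections in the inbound direction. Once the outermost one holds at most $\zeta$ vehicles, its content remains $\O(\zeta)$. Indeed, at a later time $t$, let $s$ be the last time at which it held at most $\zeta$ vehicles. Since $s$ it has received vehicles with total headway at most $(t-s)/2+\O(\zeta)$, and it has discharged for at least $t-s-\O(\zeta)$. Because its content remains $\O(\zeta)$, its inbound output in any later interval is at most the length of the interval plus $\O(\zeta)$. The same argument therefore applies to the next intersection, and so on.

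We have used \eqref{window} at most $2(m+2)$ times, so the last moment found is at most $KW+\O(\zeta)$.\hfill$\square$

\end{document}
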